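# Optimal Complexity of Convex-Concave Saddle Point Problems with Nonlinear Coupling Term and Noisy Partial Gradients on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for a nonlinear coupling term $\langle g(x),y\rangle$ extrapolate values of $g$, and extrapolation magnifies the errors in these values. We show that the resulting cost is intrinsic, and we determine it up to absolute constants. We study smooth convex-concave problems on bounded Euclidean domains of arbitrary dimension. Methods may be randomized, and they query the two partial gradients at feasible points, with fresh noise at each call. Let the smooth part be affine in $y$, with primal smoothness $L$ and coupling constant $M$. Let the domains have unit diameter, and let the estimates be unbiased with variance at most $\sigma^2>0$. For $N$ above an absolute constant, the optimal worst-case expected duality gap after $N$ calls has order
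$$\frac{L}{N^2}+\frac MN+\frac{\sigma}{\sqrt N}+\frac{(LM\sigma)^{1/3}}{N^{5/6}}.$$
The last term is absent for bilinear coupling and for exact gradients, and it can exceed the others by an arbitrarily large factor. We also determine the trade-off between primal and dual calls and the cost of a small bias. Combined with a known deterministic lower bound, the results give the optimal stochastic complexity for general smooth convex-concave coupling in the same model.

**MSC Code:** 65K10, 65Y20, 90C15, 90C25, 90C47

## 1. Introduction

This paper concerns the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\Phi(x,y)-H^*(y).\tag{1}$$
The functions $f$ and $H^*$ are known, closed and convex, with compact domains $\mathcal X$ and $\mathcal Y$. The function $\Phi$ is smooth, convex in $x$ and concave in $y$. The principal case is
$$\Phi(x,y)=h(x)+\langle g(x),y\rangle.\tag{2}$$
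It describes the composite problem $\min_x f(x)+h(x)+H(g(x))$, and it includes exact penalties for constrained problems and worst-case losses.

We assume that $\nabla_x\Phi$ and $\nabla_y\Phi$ are observed with noise. In (2), a primal call estimates $\nabla h(x)+J_g(x)^\top y$, and a dual call estimates the value $g(x)$. We ask how many calls of each kind are needed.

### 1.1 Notation

All spaces are finite-dimensional and Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. A quotient with denominator zero is $+\infty$.

The constants of the problem are defined in Section 2. They are the diameters $D_x,D_y$, the smoothness constants $L_x,L_y$, the coupling constant $M$, the variance bounds $\sigma_x^2,\sigma_y^2$ and the bias bounds $\delta_x,\delta_y$. For a target accuracy $\varepsilon>0$, put
$$A_x=\sqrt{\frac{L_xD_x^2}{\varepsilon}},\qquad B=\frac{MD_xD_y}{\varepsilon},\qquad C_x=\frac{\sigma_x^2D_x^2}{\varepsilon^2},\qquad E_x=\frac{\delta_xD_x}{\varepsilon},\tag{3}$$
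and define $A_y,C_y,E_y$ in the same way. In case (2), $A_y=0$.

### 1.2 Related algorithms

For smooth convex minimization, Lan [1] showed that the optimal stochastic complexity is the sum of the deterministic complexity and the statistical term. Chen, Lan and Ouyang [2] extended this to $\Phi(x,y)=h(x)+\langle Kx,y\rangle$. For unbiased oracles their method needs
$$\mathcal O(1+A_x+B+C_x+C_y)\tag{4}$$
calls, which agrees with the lower bounds in [3, 4, 5].

For nonlinear coupling, stochastic Mirror-Prox [6] and the method of Zhao [7] give
$$\mathcal O(1+A_x^2+A_y^2+B+C_x+C_y).\tag{5}$$
The curvature of $\Phi$ is not accelerated here. Zhao points out that no matching lower bound was known for the dependence on $L_x$ and $L_y$.

With exact oracles, acceleration is possible. For functional constraints, Zhang and Lan [8] attain the complexity of the linearly constrained case, using full Jacobians. Podlipnova et al. [9], building on Wang and Li [10], determine the exact-gradient complexity of strongly convex-strongly concave problems. In the present notation their result corresponds to
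$$1+A_x+A_y+B+\sqrt{A_xA_yB}.\tag{6}$$
The last term vanishes in case (2), so the nonlinearity of $g$ costs nothing there. The stochastic results of [9] allow noise in the separable terms, while the coupling gradient stays exact. Other work uses sampled Jacobians [11], or studies the trade-off between speed and robustness within one family of methods [12].

Our starting point is the algorithm PDAce of Li, Liu and Chang [13]. It evaluates the Jacobian at the convex combination point $\bar x^k=\alpha\bar x^{k-1}+(1-\alpha)x^k$. Its dual step uses the extrapolated value
$$g(x^k)-\mathcal J_k,\qquad \mathcal J_k:=\alpha g(\bar x^{k-1})+(1-\alpha)g(x^k)-g(\bar x^k).$$
With exact oracles, PDAce has an $\mathcal O(1/N)$ ergodic rate.

### 1.3 Motivations and Contributions

Put $\theta=1/(1-\alpha)$, and give the correction $\mathcal J_k$ the weight $\theta$ instead of $1$. This produces the secant value
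$$g(x^k)-\theta\mathcal J_k=\theta g(\bar x^k)-(\theta-1)g(\bar x^{k-1}),\tag{7}$$
which equals $g(x^k)$ when $g$ is affine. For nonlinear $g$, the choice of $\theta$ has two opposite effects.

(i) The primal curvature seen by the method drops from $L_x$ to $L_x/\theta$.

(ii) The errors in the values of $g$ are multiplied by about $\theta$.

One might hope that a better algorithm avoids the second effect and attains (4). We prove that no algorithm does. The results below hold in the model of Section 2 and concern the worst case over all dimensions. The lower bounds require that neither oracle is guaranteed to be exact, although the permitted primal error may be arbitrarily small.

(i) In case (2), with unbiased oracles, the optimal number of calls is
$$\Theta\Big(1+A_x+B+C_x+C_y+(A_x^4B^2C_y)^{1/5}\Big).$$
For example, let $A_x=B=C_x=C_y=\kappa\ge1$. The bilinear problem and the noiseless problem both need only $\mathcal O(\kappa)$ calls, and (5) gives $\mathcal O(\kappa^2)$. The true complexity is $\Theta(\kappa^{7/5})$.

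(ii) In case (2) we determine, up to constants, all pairs $(N_x,N_y)$ of primal and dual budgets that suffice (Theorem 3). The two budgets are linked by
$$N_x^4N_y\gtrsim A_x^4B^2C_y.$$
A bias with $E_y\le1/4$ costs $A_xB^{1/4}E_y^{1/2}$ primal calls. One algorithm attains the whole trade-off as $\theta$ varies.

(iii) The same algorithm applies to every smooth convex-concave $\Phi$. With the lower bound of [9] for the last term of (6), this determines the stochastic complexity in all the constants (Theorem 4). In the Euclidean setting, it settles the dependence on $L_x$ and $L_y$ that was left open in [7].

The proofs use several known ideas. The inner solver is a dual averaging form of accelerated stochastic approximation [1, 14], and the outer loop has the predictor-corrector pattern of Mirror-Prox [6]. Contracted objectives appear in [15, 16]. Corrections built from successive mapping values or gradients appear in [9, 13, 17].

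The lower bound uses quadratic and bilinear chains [4, 5], hidden directions [18], Bernoulli masking [19], and long quadratic links inside a chain [20]. A nonlinear link that acts at the solution but is hidden from early queries was introduced in [9], where it requires curvature in both variables. Our link is affine in $y$, and it is the noise that hides it.

### 1.4 Organization

Section 2 gives the assumptions and two lemmas. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds. Section 5 combines the two, and Section 6 discusses the scope of the results.

## 2. Preliminaries

### 2.1 Fundamental assumptions

**Assumption 1.** The functions $f$ and $H^*$ are proper, closed and convex, and their proximal mappings are available. Their domains $\mathcal X$ and $\mathcal Y$ are compact, with diameters at most $D_x>0$ and $D_y>0$.

**Assumption 2.** The function $\Phi$ is continuously differentiable near $\mathcal X\times\mathcal Y$. On $\mathcal X\times\mathcal Y$, each $\Phi(\cdot,y)$ is convex with $L_x$-Lipschitz gradient, each $\Phi(x,\cdot)$ is concave with $L_y$-Lipschitz gradient, and
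$$|\Phi(x,y)-\Phi(x,y')-\Phi(x',y)+\Phi(x',y')|\le M\|x-x'\|\,\|y-y'\|.\tag{8}$$

Inequality (8) holds if $\nabla_y\Phi(\cdot,y)$ is $M$-Lipschitz. In case (2), this means that $g$ is $M$-Lipschitz. The instances used in Theorems 2–4 have this stronger property.

**Assumption 3.** A primal call at $(x,y)\in\mathcal X\times\mathcal Y$ returns $\nabla_x\Phi(x,y)+\xi$. Conditionally on the past,
$$\|\mathbb E\xi\|\le\delta_x,\qquad \mathbb E\|\xi-\mathbb E\xi\|^2\le\sigma_x^2.$$
A dual call returns an estimate of $\nabla_y\Phi(x,y)$ with the corresponding bounds $\delta_y$ and $\sigma_y^2$.

When $\delta_x=\delta_y=0$, these are the usual unbiased oracles, as in [7]. Whenever an accuracy $\varepsilon$ is specified, we assume that
$$E_x\le\tfrac14,\qquad E_y\le\tfrac14.$$
Some bound of this kind is necessary, because a biased oracle cannot distinguish the functions $\pm\delta_xx$.

### 2.2 The merit function and oracle budgets

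We measure accuracy by the duality gap
$$\operatorname{Gap}(x,y):=\sup_{(x',y')\in\mathcal X\times\mathcal Y}\{\mathcal L(x,y')-\mathcal L(x',y)\}.$$

A *method* knows $f$, $H^*$ and all the constants. It may use randomness and unlimited computation, and it learns about $\Phi$ only through the two oracles. A pair of positive integers $(N_x,N_y)$ is *sufficient* for a class of instances if some method has the following two properties:

- it makes at most $N_x$ primal and $N_y$ dual calls;
- it returns a feasible point with $\mathbb E\operatorname{Gap}\le\varepsilon$ for every instance of the class, in every dimension, and for all oracles satisfying Assumption 3.

The numbers (3) do not change when $x$ or $y$ is rescaled, or when $\mathcal L$ and $\varepsilon$ are multiplied by the same positive factor. Hence sufficiency depends only on these numbers.

### 2.3 Some fundamental lemmas

The following procedure approximates a proximal step for $\varphi+\psi$ with center $z$. Each iteration uses one gradient estimate and one proximal mapping of $\psi$.

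> **Algorithm 1.** $\mathrm{AG}(\varphi,\psi,z,\lambda,n)$
>
> **Initialization.** Set $a_i=\frac{2i}{n(n+1)}$, $S_i=\sum_{j\le i}a_j$ and $u_0=\bar u_0=z$.
>
> **Main iteration.** For $i=1,\dots,n$, set $\underline u_i=(S_{i-1}\bar u_{i-1}+a_iu_{i-1})/S_i$, obtain $G_i=\nabla\varphi(\underline u_i)+\xi_i$, and compute
> $$u_i=\operatorname*{argmin}_u\Big\{\sum_{j\le i}a_j\langle G_j,u\rangle+S_i\psi(u)+\frac{\lambda(1+S_i)}2\|u-z\|^2\Big\},\qquad \bar u_i=\frac{S_{i-1}\bar u_{i-1}+a_iu_i}{S_i}.$$
>
> **Output.** $(\bar u,z^+):=(\bar u_n,\ (z+u_n)/2)$.

**Lemma 1.** Let $\psi$ be closed and convex with compact domain containing $z$. Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient on this domain, and let $\lambda>0$ satisfy $\lambda n^2\ge8\Lambda$. Suppose that each $\xi_i$ has conditional bias at most $\delta$ and conditional variance at most $\sigma^2$, and let $\nu^2\ge\delta^2+2\sigma^2/n$. Let $\ell_i$ be the tangent plane of $\varphi$ at $\underline u_i$, and put
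$$\ell=\sum_i a_i\ell_i\le\varphi,\qquad \bar\xi=\sum_i a_i\xi_i.$$
Then there is a random variable $\rho$ with $\mathbb E\rho\le\nu^2/\lambda$ such that, simultaneously for all $u\in\operatorname{dom}\psi$,
$$\begin{aligned}\varphi(\bar u)+\psi(\bar u)-\ell(u)-\psi(u)\le{}&2\lambda\big(\|u-z\|^2-\|u-z^+\|^2-\|z^+-z\|^2\big)\\&-\frac\lambda4\|\bar u-z\|^2+\langle\bar\xi,u-z\rangle+\rho.\end{aligned}\tag{9}$$
Moreover, $\bar\xi=\bar b+\bar\zeta$, where $\|\bar b\|\le\delta$, the vector $\bar\zeta$ has mean zero given the history before the procedure, and $\mathbb E\|\bar\zeta\|^2\le2\sigma^2/n$. In particular, $\mathbb E\|\bar\xi\|^2\le2\nu^2$.

*Proof.* We have $S_n=1$, $\bar u=\sum_i a_iu_i$ and $a_i^2/S_i\le4/n^2$. Since $\bar u_i-\underline u_i=\frac{a_i}{S_i}(u_i-u_{i-1})$, smoothness and convexity give
$$S_i\varphi(\bar u_i)\le S_{i-1}\varphi(\bar u_{i-1})+a_i\ell_i(u_i)+\frac\lambda4\|u_i-u_{i-1}\|^2.\tag{10}$$

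Let $\Psi_i$ be the function minimized by $u_i$, with $\Psi_0=\frac\lambda2\|\cdot-z\|^2$. Since $\Psi_{i-1}$ is $\lambda$-strongly convex,
$$\Psi_i(u_i)\ge\Psi_{i-1}(u_{i-1})+\frac\lambda2\|u_i-u_{i-1}\|^2+a_i\Big(\langle G_i,u_i\rangle+\psi(u_i)+\frac\lambda2\|u_i-z\|^2\Big).$$
Since $\Psi_n$ is $2\lambda$-strongly convex, $\Psi_n(u)\ge\Psi_n(u_n)+\lambda\|u-u_n\|^2$. Sum these inequalities and (10), and use $\ell_i(u_i)-\ell_i(u)=\langle G_i-\xi_i,u_i-u\rangle$. The left side of (9) is then at most
$$\lambda\big(\|u-z\|^2-\|u-u_n\|^2\big)+\langle\bar\xi,u-z\rangle+\sum_i\Big(a_i\langle\xi_i,z-u_i\rangle-\frac{\lambda a_i}2\|u_i-z\|^2-\frac\lambda4\|u_i-u_{i-1}\|^2\Big).$$
By the parallelogram law, the first term equals the first term on the right of (9).

Write $\xi_i=b_i+\zeta_i$, where $b_i$ is the conditional mean. Young's inequality gives
$$\langle b_i,z-u_i\rangle\le\frac{\delta^2}\lambda+\frac\lambda4\|u_i-z\|^2,\qquad a_i\langle\zeta_i,u_{i-1}-u_i\rangle\le\frac{a_i^2\|\zeta_i\|^2}\lambda+\frac\lambda4\|u_i-u_{i-1}\|^2.$$
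Since $\sum_i a_i\|u_i-z\|^2\ge\|\bar u-z\|^2$, inequality (9) follows with
$$\rho=\frac{\delta^2}\lambda+\sum_i\Big(\frac{a_i^2\|\zeta_i\|^2}\lambda+a_i\langle\zeta_i,z-u_{i-1}\rangle\Big).$$
The $\zeta_i$ are martingale differences, and $\sum_i a_i^2\le a_n\le2/n$. This proves the moment bounds. ∎

The next result is used only for the term $\sqrt{A_xA_yB}$ in Theorem 4.

**Lemma 2** ([9, Corollary 2.5], with equal strong convexity parameters). Let $\mu>0$. Consider the unconstrained problems with objective $\frac\mu2\|x\|^2+\Phi(x,y)-\frac\mu2\|y\|^2$, where $\Phi$ is convex-concave with block Lipschitz constants $L_x,M,L_y$ for its gradient, and the saddle point has norm $1$. Suppose that a randomized method with exact gradients finds, on every such instance and with probability at least $2/3$, a point within distance $1/2$ of the saddle point. Then on some instance its expected number of calls is $\gtrsim M^{1/2}(L_xL_y)^{1/4}/\mu$.

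## 3. The proposed algorithm and convergence analysis

### 3.1 Algorithm framework

> **Algorithm 2.** Primal-dual algorithm with secant extrapolation
>
> **Initialization.** Choose $\theta\ge1$, weights $\lambda,\beta>0$, and positive integers $T,m,n_1,\dots,n_T$. Choose $\bar x^0=z^0\in\mathcal X$ and $w^0\in\mathcal Y$, and set $v^0=0$.
>
> **Main iteration.** For $k=1,\dots,T$, put $\theta_k=\min\{k,\theta\}$, $\alpha_k=1-1/\theta_k$ and
> $$\varphi_k(x,y):=(\theta_k-1)\langle v^{k-1},y\rangle-\theta_k\Phi(x,y).$$
>
> *Step 1.* Set $\tilde x^k=\alpha_k\bar x^{k-1}+(1-\alpha_k)z^{k-1}$. Let $y^k$ be the first output of $\mathrm{AG}(\varphi_k(\tilde x^k,\cdot),H^*,w^{k-1},\beta,m)$.
>
> *Step 2.* With $\Gamma_k(x):=\theta_k\Phi(\alpha_k\bar x^{k-1}+(1-\alpha_k)x,\,y^k)$, compute
> $$(x^k,z^k)=\mathrm{AG}(\Gamma_k,f,z^{k-1},\lambda,n_k),\qquad \bar x^k=\alpha_k\bar x^{k-1}+(1-\alpha_k)x^k.$$
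>
> *Step 3.* Compute $(\hat y^k,w^k)=\mathrm{AG}(\varphi_k(\bar x^k,\cdot),H^*,w^{k-1},16\beta,m)$. Let $v^k$ be the average, with weights $a_i$, of the $m$ answers of the dual oracle in this step.
>
> **Output.** With $\omega_k=\theta_k-\theta_{k+1}+1$ for $k<T$ and $\omega_T=\theta_T$, return
> $$X_T=\frac1T\sum_{k=1}^T\omega_k\bar x^k,\qquad Y_T=\frac1T\sum_{k=1}^Ty^k.$$

All queries are feasible. The algorithm makes $\sum_k n_k$ primal calls and $2Tm$ dual calls. We have $0\le\omega_k\le\theta$. Since $\theta_1=1$, every sequence $(c_k)$ satisfies
$$\sum_{k=1}^T\big(\theta_kc_k-(\theta_k-1)c_{k-1}\big)=\sum_{k=1}^T\omega_kc_k.\tag{11}$$
In particular, $\sum_k\omega_k=T$.

**Remark 1.** The gradient of $\Gamma_k$ is $\nabla_x\Phi$ at a convex combination point. It is $(L_x/\theta_k)$-Lipschitz, and its error is that of one primal call. The error in $\nabla_y\varphi_k$ is $\theta_k$ times that of one dual call. In case (2) with exact oracles, $-\nabla_y\varphi_k(\bar x^k,\cdot)$ is the secant value (7).

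### 3.2 Basic properties

We impose the conditions
$$\lambda\beta\ge16M^2,\qquad \lambda\theta_kn_k^2\ge8L_x\quad(1\le k\le T),\qquad \beta m^2\ge8\theta L_y,\tag{12}$$
and put
$$\nu_x^2=\delta_x^2+\frac{2\sigma_x^2}{\min_kn_k},\qquad \nu_y^2=\delta_y^2+\frac{2\sigma_y^2}m.$$
Lemma 1 then applies to Step 2 with $\nu=\nu_x$, and to Steps 1 and 3 with $\nu=\theta\nu_y$.

Let $\xi^k$ and $e^k$ be the weighted averages of the oracle errors in Steps 2 and 3. Let $U_k$ be the weighted average of the exact tangent planes of $\Phi(\bar x^k,\cdot)$ at the query points of Step 3. Then $U_k$ is affine, and
$$U_k\ge\Phi(\bar x^k,\cdot)\ \text{on }\mathcal Y,\qquad v^k=\nabla U_k+e^k,\qquad \mathbb E\|e^k\|^2\le2\nu_y^2.\tag{13}$$
Set $w^{-1}=w^0$, $U_0=0$ and $e^0=0$. Define
$$\begin{aligned}Q_k(y)&=f(\bar x^k)+U_k(y)-H^*(y)+\langle e^k,y-w^{k-1}\rangle,\\ \mathcal E_k(x,y)&=2\lambda\|x-z^k\|^2+32\beta\big(\|y-w^k\|^2+\|w^k-w^{k-1}\|^2\big).\end{aligned}$$

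**Lemma 3.** Suppose that Assumptions 1–3 and (12) hold. For each $k$ there is a random variable $\rho_k$ with
$$\mathbb E\rho_k\le\frac{\nu_x^2}\lambda+\frac{23\,\theta^2\nu_y^2}{4\beta}$$
such that, for all $(x,y)\in\mathcal X\times\mathcal Y$,
$$\theta_kQ_k(y)-(\theta_k-1)Q_{k-1}(y)-\mathcal L(x,y^k)\le\mathcal E_{k-1}(x,y)-\mathcal E_k(x,y)+\langle\xi^k,x-z^{k-1}\rangle+\rho_k.\tag{14}$$

*Proof.* Write $z=z^{k-1}$, $w=w^{k-1}$, $\tilde\varphi=\varphi_k(\tilde x^k,\cdot)$ and $\varphi=\varphi_k(\bar x^k,\cdot)$.

Apply (9) to Step 1 with $u=\hat y^k$, and use $\langle\bar\xi,\hat y^k-w\rangle\le\beta\|\hat y^k-w\|^2+\|\bar\xi\|^2/(4\beta)$. This gives
$$(\tilde\varphi+H^*)(y^k)-(\tilde\varphi+H^*)(\hat y^k)\le3\beta\|\hat y^k-w\|^2-\frac\beta4\|y^k-w\|^2+\rho',\tag{15}$$
where $\mathbb E\rho'\le3\theta^2\nu_y^2/(2\beta)$.

Since $\theta_k(\bar x^k-\tilde x^k)=x^k-z$, inequality (8) and $\lambda\beta\ge16M^2$ yield
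$$\begin{aligned}(\varphi-\tilde\varphi)(y^k)-(\varphi-\tilde\varphi)(\hat y^k)&\le M\|x^k-z\|\,\|y^k-\hat y^k\|\\&\le\frac\lambda4\|x^k-z\|^2+\frac\beta8\big(\|y^k-w\|^2+\|\hat y^k-w\|^2\big).\end{aligned}\tag{16}$$

By convexity, $\Gamma_k(x)\le(\theta_k-1)\Phi(\bar x^{k-1},y^k)+\Phi(x,y^k)$. Thus (9) for Step 2 gives
$$\begin{aligned}&\theta_k\Phi(\bar x^k,y^k)+f(x^k)-(\theta_k-1)\Phi(\bar x^{k-1},y^k)-\Phi(x,y^k)-f(x)\\&\quad\le2\lambda\big(\|x-z\|^2-\|x-z^k\|^2\big)-\frac\lambda4\|x^k-z\|^2+\langle\xi^k,x-z\rangle+\rho'',\end{aligned}\tag{17}$$
where $\mathbb E\rho''\le\nu_x^2/\lambda$.

In Step 3 we have $\ell=(\theta_k-1)\langle v^{k-1},\cdot\rangle-\theta_kU_k$ and $\bar\xi=-\theta_ke^k$. Hence
$$\begin{aligned}&(\varphi+H^*)(\hat y^k)+\theta_k\big(U_k(y)+\langle e^k,y-w\rangle\big)-(\theta_k-1)\langle v^{k-1},y\rangle-H^*(y)\\&\quad\le32\beta\big(\|y-w\|^2-\|y-w^k\|^2-\|w^k-w\|^2\big)-4\beta\|\hat y^k-w\|^2+\rho''',\end{aligned}\tag{18}$$
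where $\mathbb E\rho'''\le\theta^2\nu_y^2/(16\beta)$.

Add (15)–(18). The terms $\|x^k-z\|^2$ cancel, and $\|\hat y^k-w\|^2$ has a negative coefficient. We obtain
$$\begin{aligned}&f(x^k)-H^*(y)+\theta_k\big(U_k(y)+\langle e^k,y-w\rangle\big)-\mathcal L(x,y^k)\\&\qquad-(\theta_k-1)\big(\Phi(\bar x^{k-1},y^k)+\langle v^{k-1},y-y^k\rangle\big)\\&\quad\le\mathcal E_{k-1}-\mathcal E_k-32\beta\|w-w^{k-2}\|^2-\frac\beta8\|y^k-w\|^2+\langle\xi^k,x-z\rangle+\rho'+\rho''+\rho'''.\end{aligned}\tag{19}$$
For $k=1$ this implies (14). For $k\ge2$, relation (13) gives
$$\Phi(\bar x^{k-1},y^k)+\langle v^{k-1},y-y^k\rangle\le U_{k-1}(y)+\langle e^{k-1},y-w^{k-2}\rangle+\langle e^{k-1},w^{k-2}-y^k\rangle.$$
By Young's inequality,
$$(\theta_k-1)\langle e^{k-1},w^{k-2}-y^k\rangle\le32\beta\|w-w^{k-2}\|^2+\frac\beta8\|y^k-w\|^2+\Big(2+\frac1{128}\Big)\frac{\theta^2\|e^{k-1}\|^2}\beta.$$
Finally, convexity gives $f(x^k)\ge\theta_kf(\bar x^k)-(\theta_k-1)f(\bar x^{k-1})$. Substituting these three inequalities into (19) proves (14). The bound on $\mathbb E\rho_k$ follows from $\frac32+\frac1{16}+4+\frac1{64}\le\frac{23}4$. ∎

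### 3.3 Convergence rate

**Theorem 1.** Under Assumptions 1–3 and (12), Algorithm 2 satisfies
$$\mathbb E\operatorname{Gap}(X_T,Y_T)\le\frac{3\lambda D_x^2+33\beta D_y^2}T+\frac{2\nu_x^2}\lambda+\frac{6\theta^2\nu_y^2}\beta+\delta_xD_x+\delta_yD_y.\tag{20}$$

*Proof.* Sum (14), and use (11), (13) and Jensen's inequality. For all $(x,y)\in\mathcal X\times\mathcal Y$,
$$T\big(\mathcal L(X_T,y)-\mathcal L(x,Y_T)\big)\le2\lambda D_x^2+32\beta D_y^2+\sum_k\Big(\langle\xi^k,x-z^{k-1}\rangle-\omega_k\langle e^k,y-w^{k-1}\rangle+\rho_k\Big).$$
Let $\zeta^k$ be the mean-zero part of $\xi^k$ given by Lemma 1. Then
$$\sup_{x\in\mathcal X}\sum_k\langle\xi^k,x-z^{k-1}\rangle\le T\delta_xD_x+\lambda D_x^2+\frac1{4\lambda}\Big\|\sum_k\zeta^k\Big\|^2+\sum_k\langle\zeta^k,z^0-z^{k-1}\rangle.$$
The $\zeta^k$ are martingale differences, so the expectation is at most $T\delta_xD_x+\lambda D_x^2+T\nu_x^2/(4\lambda)$.

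We have $\sum_k\omega_k=T$ and $\sum_k\omega_k^2\le\theta T$. The same argument therefore bounds the expected supremum of the sum containing $e^k$ by $T\delta_yD_y+\beta D_y^2+\theta T\nu_y^2/(4\beta)$. Adding the bounds on $\mathbb E\rho_k$ and dividing by $T$ gives (20). ∎

**Corollary 1.** Put $\bar B=1+B$, and let $1\le\theta\le\min\{\bar B,\sqrt{\bar B}/E_y\}$. Under Assumptions 1–3, Algorithm 2 with suitable parameters attains $\mathbb E\operatorname{Gap}\le\varepsilon$. Its numbers of primal and dual calls are at most
$$c_1\Big(\bar B+C_x+A_x\sqrt{\bar B/\theta}\Big)\qquad\text{and}\qquad c_1\Big(\bar B+\theta^2C_y+A_y\sqrt{\theta\bar B}\Big),\tag{21}$$
where $c_1$ is an absolute constant.

*Proof.* Take $T=\lceil2\cdot10^4\bar B\rceil$, $\lambda=\varepsilon T/(24D_x^2)$, $\beta=\varepsilon T/(264D_y^2)$, and
$$n_k=\Big\lceil\max\Big\{1,\frac{C_x}{\bar B},\sqrt{\frac{8L_x}{\lambda\theta_k}}\Big\}\Big\rceil,\qquad m=\Big\lceil\max\Big\{1,\frac{\theta^2C_y}{\bar B},\sqrt{\frac{8\theta L_y}\beta}\Big\}\Big\rceil.$$
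Then (12) holds, and both $\nu_x^2D_x^2$ and $\theta^2\nu_y^2D_y^2$ are at most $3\bar B\varepsilon^2$. The right side of (20) is therefore at most
$$\frac\varepsilon4+\frac{3(48+1584)\bar B}T\,\varepsilon+\frac\varepsilon2\le\varepsilon.$$

Since $\theta\le T$, we have $\sum_k\theta_k^{-1/2}\le2\sqrt\theta+T/\sqrt\theta\le3T/\sqrt\theta$. Also $L_x/\lambda=24A_x^2/T$ and $L_y/\beta=264A_y^2/T$. These relations bound $\sum_kn_k$ and $2Tm$ as in (21). ∎

## 4. Lower complexity bounds

Throughout this section we normalize $\varepsilon=1/4$.

### 4.1 Chains with a small leak

Let $\phi(s,t)=\phi_0(s)+\langle\gamma(s),t\rangle$ be a smooth function of $u=(s,t)\in\mathbb R^I\times\mathbb R^{I'}$. We consider it on the set where $\|s\|\le R$ and $t\in[0,1]^{I'}$, and we assume that it is convex in $s$ there.

Assign a nonnegative integer *position* to each scalar variable, with $s_i$ at position $i$. Let $u^{[r]}$ be obtained from $u$ by setting to zero all variables at positions greater than $r$. We call $\phi$ a *chain of type* $(j_x,j_y,\eta)$ if the following conditions hold on this set for every integer $r\ge0$.

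**(C1)** If $u=u^{[r]}$, then $\nabla_s\phi(u)$ vanishes at positions greater than $r+j_x$.

**(C2)** If $u=u^{[r]}$, then $\gamma(s)$ vanishes at positions greater than $r+j_y$. Its part at positions greater than $r$, called the *leak*, has norm at most $\eta$.

**(C3)** The function $P(s)=\max_t\phi(s,t)$ vanishes at some point $s^*$, and $P(s)\ge1/2$ whenever $|s_I|\le1/2$.

**Lemma 4.** Let $\phi$ be such a chain. Let $\pi\in(0,1]$ and $\varrho>0$, and suppose that
$$j_xN_x+\pi j_yN_y\le I/4.\tag{22}$$
For every method with budget $(N_x,N_y)$, there is an instance of the form (2) on which $\mathbb E\operatorname{Gap}>1/4$. In this instance $f$ and $H^*$ are indicator functions, the diameters are $2R$ and $\sqrt{2I'}$, and the Lipschitz bounds of $\phi$ remain valid. The oracle errors consist of three conditionally independent mean-zero parts:

- a primal error of norm at most $\varrho$;
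- a dual error of norm at most $\varrho$;
- a further dual error of norm at most $\eta/\pi$ and variance at most $\eta^2(1-\pi)/\pi$.

The conclusion also holds if any of these parts is replaced by a deterministic error of norm at most $\varrho$, $\varrho$ or $\eta$, respectively.

*Proof.* **The instances.** Let $\mathcal X$ be the ball of radius $R$ in $(\mathbb R^{d_x})^I$. Let $\mathcal Y$ be the product of $I'$ standard simplices in $\mathbb R^{d_y}$, where $d_y\ge2$. In each of these $I+I'$ blocks, choose one coordinate independently and uniformly at random. Denote the list of choices by $J$, and let $\Pi$ extract the chosen coordinates. Put $\Phi=\phi\circ\Pi$. The rows of $\Pi$ are orthonormal, so the Lipschitz bounds are preserved. If $\Pi(x,y)=(s,t)$, then
$$\operatorname{Gap}(x,y)\ge P(s)-P(s^*)=P(s).\tag{23}$$

**The oracles.** Put $N=N_x+N_y$ and $\pi'=1/(16N)$. We use thresholds $0<\tau_x\le\tau_y\le1/2$ for the primal and dual variables. Let $r(u)$ be the largest position at which a variable of $u$ exceeds its threshold in absolute value, or $0$ if there is none. Put $\hat u=(\hat s,\hat t)=u^{[r(u)]}$ and
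$$\Delta=(\Delta_s,\Delta_t)=\nabla\phi(u)-\nabla\phi(\hat u).$$
By uniform continuity, we can fix $\tau_y$ so small that $\|\Delta\|\le\varrho\pi'$ for all $u$ and all $\tau_x\le\tau_y$. Then choose $d_y$, $\tau_x$ and $d_x$, in this order, so that
$$(N+1)(I+I')\max\Big\{\frac1{\tau_yd_y},\frac{R^2}{\tau_x^2d_x}\Big\}\le\frac1{16}.\tag{24}$$

Write $\gamma(\hat s)=\gamma'+\gamma''$, where $\gamma''$ is the part at positions greater than $r(u)$. At each call, draw independent Bernoulli variables $\chi$ and $\chi'$ with means $\pi$ and $\pi'$. At a query with $\Pi(x,y)=u$, the primal and dual oracles return
$$\nabla_s\phi(\hat u)+\frac{\chi'}{\pi'}\Delta_s\qquad\text{and}\qquad\gamma'+\frac\chi\pi\gamma''+\frac{\chi'}{\pi'}\Delta_t,\tag{25}$$
placed in the chosen coordinates. These estimates are unbiased and have the stated error bounds. The deterministic versions are obtained by setting the relevant Bernoulli variables to zero, which does not affect the argument below.

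**The progress of a method.** Let $\chi_l$ be the variable $\chi$ of the $l$-th dual call. By (22), Markov's inequality and a union bound, with probability at least $1-\frac14-\frac1{16}$ all the variables $\chi'$ vanish and
$$j_xN_x+j_y\sum_{l\le N_y}\chi_l<I.\tag{26}$$
Fix such Bernoulli variables and the random seed of the method. Only $J$ remains random.

Define a counter with $r_0=0$. It increases by $j_x$ at a primal call and by $j_y\chi_l$ at the $l$-th dual call. Consider a *simulated* run, in which the $k$-th answer is computed from (25) with $u^{[r_{k-1}]}$ in place of $u$. By (C1) and (C2), this answer depends only on the query and on the entries of $J$ at positions at most $r_k$.

The simulation can thus read $J$ in order of position, and it has read only the positions up to $r_{k-1}$ when the $k$-th query is chosen. Given the entries read, the others are still independent and uniform.

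A primal block of a feasible point has at most $R^2/\tau_x^2$ entries above its threshold. A dual block has at most $1/\tau_y$ such entries. Treat the output as one more query. By (24), with probability at least $15/16$, every query of the simulated run satisfies $r(u)\le r_{k-1}$.

On this event, $u$ and $u^{[r_{k-1}]}$ give the same value of $r(\cdot)$ and the same truncation $\hat u$. By induction, the true run coincides with the simulated run. By (26), its output satisfies $|s_I|\le\tau_x\le1/2$, so its gap is at least $1/2$ by (23) and (C3).

Altogether, the gap is at least $1/2$ with probability at least $5/8$. Its expectation is at least $5/16$, and the same is true for some fixed $J$. ∎

### 4.2 A nonlinear chain

Fix integers $K,n\ge1$ and a number $\eta>0$. The primal variables form $K$ consecutive groups $(s_{b,0},\dots,s_{b,n})$, $1\le b\le K$, followed by one last variable $p_{K+1}$. Thus $I=K(n+1)+1$. Write $p_b=s_{b,0}$ and $q_b=s_{b,n}$. The dual variables are $t_0,\dots,t_K$. We give $t_b$ the position $b(n+1)$, which for $b\ge1$ is the position of $q_b$.

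Put $\tilde s_{b,0}=p_b$, $\tilde s_{b,n}=q_b$, and $\tilde s_{b,i}=\sqrt n\,s_{b,i}$ for $0<i<n$. Define $\gamma_0(s)=1-p_1$ and, for $1\le b\le K$,
$$h_b(s)=\frac n{2\eta}\sum_{i=1}^n(\tilde s_{b,i-1}-\tilde s_{b,i})^2,\qquad \gamma_b(s)=q_b+\eta\sin\frac{p_b-q_b}\eta-p_{b+1}.$$
The hard function is
$$\phi(s,t)=\sum_{b=1}^Kh_b(s)+\sum_{b=0}^Kt_b\gamma_b(s).\tag{27}$$

**Lemma 5.** With $R=2\sqrt K$, the function (27) is a chain of type $(1,n+1,\eta)$. The gradient $\nabla_s\phi(\cdot,t)$ is $(6n^2/\eta)$-Lipschitz, and $\gamma$ is $4$-Lipschitz.

*Proof.* By the Cauchy–Schwarz inequality,
$$h_b(s)\ge\frac{(p_b-q_b)^2}{2\eta}.\tag{28}$$
The difference of the two sides is a nonnegative quadratic form, so it is convex. The function $a\mapsto a^2/(2\eta)+t_b\eta\sin(a/\eta)$ is convex for $t_b\in[0,1]$. Hence each $h_b+t_b\gamma_b$ is convex, and so is $\phi(\cdot,t)$.

The Hessian in $s$ is block diagonal. In each block, $h_b$ contributes at most $4n^2/\eta$ to its norm, and the sine contributes at most $2/\eta$.

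The Jacobian of $\gamma$ is a sum of two matrices. The first has rows of the form $(\cos a,1-\cos a)$ on the disjoint pairs $(p_b,q_b)$, and the second comes from the terms $-p_{b+1}$. Its norm is therefore at most $\sqrt5+1<4$.

Now let $u=u^{[r]}$. Each $h_b$ couples only neighboring positions. If $t_b\ne0$, then $b(n+1)\le r$, so $\nabla\gamma_b$ is supported at positions at most $r+1$. This proves (C1).

Let $b$ be the first index with $b(n+1)>r$, if there is one. Its position is at most $r+n+1$. We have $\gamma_b=\eta\sin(p_b/\eta)$, and all later components of $\gamma$ vanish. This proves (C2).

Finally, $a-\sin a\le a^2/2$ for all real $a$. Together with (28), this gives
$$P(s)\ge\phi(s,\mathbf 1)=1-p_{K+1}+\sum_{b=1}^K\Big(h_b(s)-(p_b-q_b)+\eta\sin\frac{p_b-q_b}\eta\Big)\ge1-s_I.$$
At the point where $p_{K+1}$ and all $\tilde s_{b,i}$ equal $1$, every $h_b$ and every $\gamma_b$ vanishes. The squared norm of this point is at most $3K+1\le R^2$. This proves (C3). ∎

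**Remark 2.** Near the solution, $\gamma_b$ agrees with $p_b-p_{b+1}$ to first order, so the coupling bypasses the long quadratic link. As long as $q_b$ and $p_{b+1}$ are undiscovered, however, $|\gamma_b|\le\eta$. An exact oracle reveals this small signal at once. With noise, a method must either wait for the signal or spend about $n$ primal calls crossing the link.

### 4.3 Necessary conditions on the budgets

For $c>0$, consider the conditions
$$\begin{aligned}N_x&\ge c\big(1+A_x+B+C_x+A_xB^{1/4}E_y^{1/2}\big),\\ N_y&\ge c\,(1+B+C_y),\\ N_x^4N_y&\ge c\,A_x^4B^2C_y.\end{aligned}\tag{29}$$

**Theorem 2.** Suppose that $\sigma_x+\delta_x>0$ and $\sigma_y+\delta_y>0$. Let $(N_x,N_y)$ be sufficient for the instances of the form (2) that satisfy Assumptions 1 and 2. Then (29) holds with an absolute constant $c>0$.

*Proof.* In each step we construct instances that defeat every method with this budget. At least one of their numbers (3) must then exceed the prescribed value. In Steps 1 and 2, and for the primal oracle in Step 4, the errors of size $\varrho$ are admissible for small $\varrho$. We keep such an error random if the corresponding variance bound is positive, and we make it deterministic otherwise.

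*Step 1: the term $A_x$.* Put $s_0=1$, $I=4N_x$ and $R=\sqrt I$, and take
$$\phi=2I\sum_{i=1}^I(s_{i-1}-s_i)^2\ge2(1-s_I)^2,$$
with no dual variables. This is a chain of type $(1,0,0)$, and its gradient is $16I$-Lipschitz. Its number $A_x$ equals $16I$. By Lemma 4, the prescribed value satisfies $A_x<64N_x$.

*Step 2: the term $B$.* With $s_0=1$ and $R=\sqrt I$, take
$$\phi=\sum_{b=0}^{I-1}t_b(s_b-s_{b+1}).$$
Then $P(s)\ge1-s_I$ and $P(\mathbf 1)=0$. The mapping $\gamma$ is $2$-Lipschitz, so the number $B$ of this instance is at most $23I$.

If $t_b$ has position $b$, the chain has type $(1,0,0)$. If $t_b$ has position $b+1$, it has type $(0,1,R)$. Apply Lemma 4 with $\pi=1$, and with $I=4N_x$ or $I=4N_y$, respectively. This gives $B<92\min\{N_x,N_y\}$.

*Step 3: the terms $C_x$ and $C_y$.* Let $\Phi=\pm x/2$ on $[-1,1]$, with a uniformly random sign. Let the primal oracle return $\pm\chi/(2\pi)$, where $\chi$ is Bernoulli with mean $\pi=1/(4N_x)$. This oracle is unbiased, with variance at most $N_x$.

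With probability at least $3/4$, all answers are zero. The output is then independent of the sign, and its mean gap is $1/2$. Hence $C_x<64N_x$. The same argument with $\Phi=\pm y/2$ gives $C_y<64N_y$.

*Step 4: the mixed terms.* If $A_x=0$ or $B<128$, the remaining inequalities follow from Steps 1 and 3 and from $E_y\le1/4$. Otherwise put
$$K=\Big\lfloor\frac B{128}\Big\rfloor,\qquad n=\Big\lceil\frac{8N_x}K\Big\rceil,\qquad \pi=\frac K{8N_y},\qquad \eta=\frac{384n^2K}{A_x^2}.$$
By Step 2, $N_x\ge K$ and $N_y\ge K$. Thus $\pi\le1$, $n\le9N_x/K$, and
$$\eta\lesssim\frac{N_x^2}{A_x^2B}.\tag{30}$$
Moreover, $N_x+\pi(n+1)N_y\le K(n+1)/4\le I/4$. So Lemma 4 applies to the chain (27).

The diameters are at most $4\sqrt K$ and $2\sqrt K$. By Lemma 5, the squared smoothness number and the coupling number of the instance are at most
$$4\cdot\frac{6n^2}\eta\cdot16K=A_x^2\qquad\text{and}\qquad4\cdot4\cdot4\sqrt K\cdot2\sqrt K=128K\le B.$$
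The instance therefore belongs to the class, and so its dual oracle cannot be admissible.

Take $\varrho\le\eta$. The unbiased dual oracle has variance at most $2\eta^2/\pi$. Hence
$$C_y<\frac{128K\eta^2}\pi=1024\,\eta^2N_y\lesssim\frac{N_x^4N_y}{A_x^4B^2}.$$
The deterministic dual oracle has error at most $2\eta$. Hence
$$E_y<16\eta\sqrt K\lesssim\frac{N_x^2}{A_x^2\sqrt B}.$$
Both estimates use (30). They are the two remaining inequalities in (29). ∎

**Remark 3 (bounded noise).** The failure of (4) does not depend on heavy tails. In (27), take $K=n^3$ and $\eta=\pi=1/n$, and let $\varrho\le1$. All errors are unbiased and have norm at most $2$, and all the numbers in (4) are $\mathcal O(n^3)$. Yet Lemma 4 shows that $n^4/12$ calls of each kind do not suffice.

**Remark 4 (convex components).** On $\mathcal X\times\mathcal Y$, the instance built from (27) equals $\langle\tilde g(x),y\rangle$, where
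$$\tilde g_{b,j}=h_b+\mathbf 1_{\{j=J_b\}}\gamma_b.$$
Here $h_0=0$, and $J_b$ is the chosen coordinate of the $b$-th simplex. Every component of $\tilde g$ is convex, so the primal objective is a sum of maxima of smooth convex functions.

Lemma 4 remains valid for this instance if the dual oracle estimates $\tilde g$. One adds $h_b(\hat s)+\frac{\chi'}{\pi'}(h_b(s)-h_b(\hat s))$ to every entry of the $b$-th block in (25). When $\chi'=0$, this requires no further entry of $J$. The added error can be made arbitrarily small, because $\tau_x$ is chosen after $d_y$. In this representation, $M$ is the constant in (8), and it is not a Lipschitz constant of $\tilde g$.

## 5. Optimal complexity

In this section Assumptions 1–3 hold, $E_x,E_y\le1/4$, and
$$\sigma_x+\delta_x>0,\qquad \sigma_y+\delta_y>0.$$
The last two conditions are needed only for the lower bounds.

**Theorem 3 (optimal budgets).** For the instances of the form (2), the conditions (29) are necessary with one absolute constant $c>0$ and sufficient with another.

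*Proof.* Necessity is Theorem 2. Suppose that (29) holds with $c\ge2c_1$, and apply Corollary 1 with
$$\theta=\min\Big\{\bar B,\ \frac{\sqrt{\bar B}}{E_y},\ \sqrt{\frac{N_y}{2c_1C_y}}\Big\}\ge1.$$
Since $A_y=0$, the number of dual calls is at most $c_1\bar B+N_y/2\le N_y$. Moreover,
$$\begin{aligned}A_x\sqrt{\bar B/\theta}&\le A_x+A_x\bar B^{1/4}E_y^{1/2}+A_x\sqrt{\bar B}\Big(\frac{2c_1C_y}{N_y}\Big)^{1/4}\\&\le3A_x+A_xB^{1/4}E_y^{1/2}+\Big(\frac{2c_1}c\Big)^{1/4}N_x.\end{aligned}$$
So the number of primal calls is at most $c_1\big(3/c+(2c_1/c)^{1/4}\big)N_x$. This is at most $N_x$ when $c$ is large enough. ∎

**Remark 5.** Theorem 3 has two direct consequences.

- Let $C_y\ge1+B$. A method that uses only the statistically necessary $\mathcal O(C_y)$ values of $g$ needs $\Omega(A_x\sqrt B)$ primal calls.
- Let $A_x\ge B\ge1$, and let the errors be deterministic. The noiseless complexity $\mathcal O(A_x+B)$ is attainable if and only if $E_y=\mathcal O(B^{-1/2})$. In this regime $g$ must be computed with error of order $\varepsilon^{3/2}$, for fixed $M$, $D_x$ and $D_y$.

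**Theorem 4 (general coupling).** For the class of all instances satisfying Assumptions 1 and 2, the least positive total number of calls that guarantees $\mathbb E\operatorname{Gap}\le\varepsilon$ has order
$$\begin{aligned}N^*:={}&1+A_x+A_y+B+\sqrt{A_xA_yB}+C_x+C_y\\&+(A_x^4B^2C_y)^{1/5}+(A_y^4B^2C_x)^{1/5}+B^{1/4}\big(A_xE_y^{1/2}+A_yE_x^{1/2}\big).\end{aligned}$$

*Proof.* The class and the gap are preserved when the two players are exchanged and $\Phi$ is replaced by $-\Phi$.

For the upper bound we may therefore assume that $A_x\ge A_y$. Apply Corollary 1 with
$$\theta=\min\Big\{\bar B,\ \frac{\sqrt{\bar B}}{E_y},\ \frac{A_x}{A_y},\ \sqrt{\frac{N^*}{C_y}}\Big\}\ge1.$$
Then $\theta^2C_y\le N^*$ and $A_y\sqrt{\theta\bar B}\le\sqrt{A_xA_y\bar B}\lesssim N^*$. Since $A_x^4\bar B^2C_y\lesssim(N^*)^5$, we also have
$$A_x\sqrt{\bar B/\theta}\le A_x+A_x\bar B^{1/4}E_y^{1/2}+\sqrt{A_xA_y\bar B}+\Big(\frac{A_x^4\bar B^2C_y}{N^*}\Big)^{1/4}\lesssim N^*.$$
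Both counts in (21) are thus $\mathcal O(N^*)$.

Conversely, suppose that $N$ calls suffice. Then the budget $(N,N)$ is sufficient. Theorem 2 and its version with the players exchanged show that every term of $N^*$, except possibly $\sqrt{A_xA_yB}$, is $\mathcal O(N)$.

For this last term, rescale so that $D_x=D_y=2$, and put $\mu=24\varepsilon$. Given an instance from Lemma 2, let $f$ and $H^*$ equal $\frac\mu2\|\cdot\|^2$ on the unit balls. The saddle point is feasible, and the gap of any feasible point is at least $\mu/2$ times its squared distance to the saddle point. By Markov's inequality, the output is within distance $1/2$ of the saddle point with probability at least $2/3$. Lemma 2 now gives
$$N\gtrsim\frac{M^{1/2}(L_xL_y)^{1/4}}\mu=\frac{\sqrt{A_xA_yB}}{96}.\qquad∎$$

**Corollary 2 (optimal rate).** Consider instances of the form (2), with unbiased oracles and $\sigma_x,\sigma_y>0$. For $N$ above an absolute constant, the optimal worst-case expected gap after $N$ calls has order
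$$\mathcal R_N:=\frac{L_xD_x^2}{N^2}+\frac{MD_xD_y}N+\frac{\sigma_xD_x}{\sqrt N}+\frac{\sigma_yD_y}{\sqrt N}+\frac{(L_xM\sigma_y)^{1/3}D_xD_y^{2/3}}{N^{5/6}}.$$

*Proof.* By Theorem 3 with equal budgets, the complexity has order
$$1+A_x+B+C_x+C_y+(A_x^4B^2C_y)^{1/5}.$$
The five nonconstant terms are proportional to $\varepsilon^{-a}$ with $a=\frac12,1,2,2,\frac65$. Each nonzero one equals $N$ when $\varepsilon$ is the corresponding term of $\mathcal R_N$.

Let $\kappa\ge1$. For $\varepsilon=\kappa\mathcal R_N$, all five terms are at most $N/\sqrt\kappa$. For $\varepsilon=\mathcal R_N/(5\kappa)$, one of them is at least $N\sqrt\kappa$. A large absolute constant $\kappa$ gives both bounds. ∎

## 6. Conclusion and discussion

For a coupling that is affine in the dual variable, nonlinearity alone does not increase the complexity, and noise alone adds only the statistical term. Together they create a term of order $N^{-5/6}$. This term is the geometric mean of $L_xD_x^2/N$, $MD_xD_y/N$ and $\sigma_yD_y/\sqrt N$. For fixed constants the statistical term eventually dominates. However, if the first four terms of $\mathcal R_N$ are equal, the new term exceeds them by the factor $N^{1/3}$. Convex combination with secant extrapolation is optimal, provided that the convex combination parameter is chosen according to the noise.

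The results have the following limits. The algorithm needs the constants of the problem, and its absolute constants have not been optimized. The lower bounds hold in high dimension, on domains chosen for the construction. They do not cover an exact primal oracle, sampled Jacobians or directional derivatives of $g$, or oracles that allow one random sample to be reused at several points.

Three narrower classes are left open: problems in which $\mathcal Y$ is a Euclidean ball, problems in which $g$ is both componentwise convex and $M$-Lipschitz, and problems with almost surely bounded noise. For the last class, Remark 3 shows that (4) fails, but we have not determined the optimal exponent.
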